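# Information Limits of Hyperparameter Learning for Iterative Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the Fisher information that unconverged iterative solvers can extract about the hyperparameters of a well-specified Gaussian process. Suppose an algorithm makes $q$ passes of matrix-vector products with finitely many kernel matrices and has no access to their entries. We prove that it is at most $1+\varepsilon$ times as informative as one quadratic form, whose matrix is a polynomial of degree $2q$ plus a term of explicitly bounded rank. This holds for every sample size and spectrum. For kernel weights, under a stable rank condition, the bound is asymptotically attained using fixed prior samples as probes. In that regime, the worst-case loss against exact inference is a variance factor $\Theta(1+\kappa^2/q^4)$, where $\kappa$ is the condition number. For a noise-free inverse Wishart kernel, whose eigenvalues decay quadratically, $q$ products yield optimal information $\Theta(\min\{q^2,n\})$ about the signal variance.

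## 1. Introduction

Gaussian processes (Rasmussen and Williams, 2006) predict well only if their hyperparameters suit the data. The marginal likelihood is the usual criterion for choosing them, and the Fisher information measures how accurately this can be done. On large datasets the likelihood is too expensive to evaluate, and one must ask how much of that accuracy remains affordable.

Sparse methods (Titsias, 2009) save work by compressing the data, whereas iterative methods (Gardner et al., 2018) keep the data and approximate the linear algebra. Lin et al. (2024a) fix the probe vectors of the gradient estimator so that each solver can resume from its previous solution. Lin et al. (2024b) also stop the solvers early, although truncation can bias the hyperparameters (Potapczynski et al., 2021). Guarantees on statistical efficiency cover particular estimators, with exact solves (Stein et al., 2013) or no solves (Anitescu et al., 2017). Lower bounds cover the cost of solving a linear system (Braverman et al., 2020; Dereziński et al., 2026). They leave open what can be learned without solving one.

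In this work, we answer this question for well-specified models accessed through products with finitely many matrices. We bound the information of every adaptive, randomised algorithm by a polynomial approximation problem, and prove an approximate converse (Theorem 1). For kernel weights under a stable rank condition, we show that the bound is asymptotically exact and that fixed probes attain it (Theorem 2). We then derive the worst-case trade-off between passes and variance in that regime (Theorem 3), and solve an inverse Wishart model at every sample size (Theorem 4).

## 2. Gaussian Process Regression and Fisher Information

Let the targets be $y\sim\mathcal N(0,H_\theta)$, where $H_\theta\in\mathbb R^{n\times n}$ is positive-definite, includes the noise, and is continuously differentiable in $\theta$. Fix $\theta$ and a direction $e$. Write $H=H_\theta$, let $\dot H$ be the derivative along $e$, and put
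$$x=H^{-1/2}y,\qquad S=H^{-1/2}\dot HH^{-1/2}.$$
The derivative of the log marginal likelihood along $e$ and its variance, the Fisher information, are
$$\dot{\mathcal L}=\tfrac12\,(x^{\mathsf T}Sx-\operatorname{tr}S),\qquad \mathcal I=\tfrac12\|S\|_F^2 .$$
A *kernel weight model* is a family $H_\theta=\sum_{i=1}^p\theta_iK_i$ with $K_i\succeq0$ and $\theta_i>0$. The basic example is $\theta_1K+\theta_2I$, with unknown signal and noise variances.

### 2.1. Hyperparameter Learning for Iterative Gaussian Processes

We describe an algorithm by the resources it uses, and leave its arithmetic unrestricted.

**Passes.** Fix symmetric matrices $K_1,\dots,K_p$. In one pass, the algorithm submits any number of vectors and receives their products with every $K_i$. It may choose the vectors using $y$, earlier products and its own randomness.

**Probe Vectors.** The algorithm may be supplied with probes, such as prior samples, which are independent of $y$ and whose law does not vary with $\theta$. A submitted vector is *fresh* if it lies outside the span of $y$, the probes, and all vectors submitted or received before it. A *$(q,r)$-algorithm* makes $q$ passes and uses at most $r$ probes and fresh vectors in total.

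For kernel weights, warm-started conjugate gradients with $s$ fixed probes is a $(q,s)$-algorithm, where $q$ counts the passes of all optimiser steps together. Resampling the probes or building a randomised Nyström preconditioner increases $r$.

**Hidden Basis.** To exclude access to entries, we replace $y$, each probe $\xi$ and each $K_i$ by $Oy$, $O\xi$ and $OK_iO^{\mathsf T}$, where $O$ is a uniformly random orthogonal matrix. The algorithm may know the unrotated matrices, but not $O$. Krylov methods with Gaussian probes are unaffected by this rotation.

**Information.** The *transcript* is everything the algorithm sees. Its Fisher information is
$$\mathcal I_{\rm alg}=\mathbb E\big[\,\mathbb E[\dot{\mathcal L}\mid\text{transcript}]^2\big].$$
By the Cramér–Rao and van Trees inequalities, an upper bound on $\mathcal I_{\rm alg}$ is a lower bound on the error of any estimate computed from the transcript.

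## 3. Hyperparameter Learning on a Limited Budget

Let $\mathcal W_q$ be the span of all products of at most $2q$ of the $K_i$, including the identity. Let $m$ be its dimension and $\mathcal P_q$ its subspace of symmetric matrices. For $\theta_1K+\theta_2I$ we have $m\le2q+1$, and in general $m\le(p+1)^{2q}$. All statistics $y^{\mathsf T}Ay$ with $A\in\mathcal P_q$ can be computed in $q$ passes. Define
$$\mathcal I_{q,k}=\sup\left\{\frac{\operatorname{tr}(B\dot H)^2}{2\operatorname{tr}(BHBH)}\;:\;0\ne B=A+E,\ A\in\mathcal P_q,\ E=E^{\mathsf T},\ \operatorname{rank}E\le k\right\}.$$
The ratio is the squared sensitivity of $y^{\mathsf T}By$ to $\theta$, divided by its variance. We abbreviate $\mathcal I_q=\mathcal I_{q,0}$. Throughout, $c$ and $C$ denote positive absolute constants.

**Theorem 1.** Let $q\ge1$ and $\varepsilon\in(0,1]$.

(a) Every $(q,r)$-algorithm satisfies
$$\mathcal I_{\rm alg}\le(1+\varepsilon)\,\mathcal I_{q,k}\qquad\text{whenever}\qquad k\ge2mr+Cm^2/\varepsilon^2 .$$

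(b) Suppose $H\in\operatorname{span}\{I,K_1,\dots,K_p\}$ and $k\ge2$. There is a $(3q+1,2k+1)$-algorithm, supplied with probes from $\mathcal N(0,H)$ at the given $\theta$, such that
$$\sqrt{\mathcal I_{\rm alg}}\ge\sqrt{\mathcal I_{q,k}/2}-3\sqrt k\,\|S\|_{\rm op}.$$

See Appendices A.1–A.3 for the proof. Part (a) says that adaptivity, nonlinear processing and warm starts together are worth no more than a low-rank correction to a polynomial. Its first step adapts the block Krylov simulation of Chewi et al. (2024). The main step is a finite-sample upper bound on the Fisher information of an arbitrary collection of Gaussian quadratic forms.[^1]

[^1]: Celentano et al. (2020) prove limits of a similar kind for first-order methods with i.i.d. random designs. Our proof combines Gaussian integration by parts (Nourdin and Peccati, 2012) with a matrix version of the leverage-reducing reweighting of Cohen et al. (2015). Part (b) uses deflation as in Hutch++ (Meyer et al., 2021).

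For kernel weights, we now identify when the low-rank term is negligible. Regard $\mathcal I_q$ and $\mathcal I_{\rm alg}$ as $p\times p$ matrices, since both are quadratic in $e$. Let $\rho$ be the smallest stable rank $\|\cdot\|_F^2/\|\cdot\|_{\rm op}^2$ of $H^{1/2}AH^{1/2}$ over nonzero $A\in\mathcal P_q$, and put
$$n_{\rm eff}=\min\{\rho,\lambda_{\min}(\mathcal I_q)\}.$$
For example, $n_{\rm eff}$ is of order $n$ for stationary kernels on a growing periodic grid, if their spectral densities are fixed, continuous, linearly independent and have a positive sum.

To attain $\mathcal I_q$, we draw independent probes $\xi_{ij}\sim\mathcal N(0,K_i)$, $j\le s$, once. We then apply the same $q$ passes to the targets and the probes, so that truncation affects both alike. Let $t(v)=(v^{\mathsf T}A_av)_a$, where the $A_a$ form a basis of $\mathcal P_q$. Let $\hat X$ have columns $s^{-1}\sum_jt(\xi_{ij})$. Let $\hat\Sigma_\vartheta$ be the sample covariance over $j$ of $t(\sum_i\sqrt{\vartheta_i}\,\xi_{ij})$, which requires no further passes. Set
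$$g(\vartheta)=(\hat X^{\mathsf T}\hat\Sigma_\vartheta^{-1}\hat X)^{-1}\hat X^{\mathsf T}\hat\Sigma_\vartheta^{-1}t(y),\qquad \hat\theta=g\big(g(1,\dots,1)\big).$$
This is a quadratic estimator in the tradition of Rao (1971), with simulated moments as in McFadden (1989). It needs no prior knowledge of $\theta$ or of the spectrum.

**Theorem 2.** Fix $p$, $q$ and $\theta$, and consider kernel weight models with $n_{\rm eff}\to\infty$.

(a) Every sequence of $(q,r)$-algorithms with $r=o(n_{\rm eff})$ satisfies $\mathcal I_{\rm alg}\preceq(1+o(1))\,\mathcal I_q$.

(b) If $s\to\infty$, however slowly, then $\mathcal I_q^{1/2}(\hat\theta-\theta)$ converges in distribution to $\mathcal N(0,I)$.

See Appendix A.4 for the proof. Thus $\mathcal I_q^{-1}$ is the optimal asymptotic covariance at a budget of $q$ passes. It is attained with fixed probes, and $o(n_{\rm eff})$ resampled probes or preconditioning vectors cannot improve it.

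## 4. Passes and Statistical Accuracy

We first determine the worst-case cost of stopping early. Let $V(q,\kappa)$ be the supremum of $\mathcal I/\mathcal I_q$ over all models and directions such that $H$ has condition number at most $\kappa$, $\dot H\ne0$, and $H,\dot H\in\operatorname{span}\{I,K_1,\dots,K_p\}$. Put
$$\omega=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\ge\frac2{\sqrt\kappa}.$$

**Theorem 3.** For $\kappa\ge2$ and $q\ge1$,
$$c\Big(1+\frac{\kappa^2}{q^4}\Big)\le V(q,\kappa)\le\Big(1+\frac{\kappa}{2q^2}\Big)^2,\qquad \lim_{q\to\infty}\frac1q\log\big(V(q,\kappa)-1\big)=-4\omega .$$
The lower bounds hold for the noise variance in a sequence of models $\theta_1K+\theta_2I$ with $n_{\rm eff}$ of order $n$.

See Appendix A.5 for the proof. By Theorem 2, a training run that uses $o(n)$ probes and fresh vectors needs $\Omega(\sqrt\kappa)$ passes in the worst case to reach constant efficiency, however it warm starts. Under the same theorem, $O(\sqrt\kappa)$ passes suffice, independently of $n$. Below this budget, the worst-case variance falls with the fourth power of the number of passes.

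Rapidly decaying spectra violate the stable rank condition. We treat one such model exactly, adapting the Wishart conditioning argument of Braverman et al. (2020). Let $K=(G^{\mathsf T}G)^{-1}$, where $G$ is an $n\times n$ standard Gaussian matrix. Its $j$-th eigenvalue is of order $n/j^2$ (Szarek, 1991), as for Brownian motion on a grid.

**Theorem 4.** Let $y\mid K\sim\mathcal N(0,\theta K)$, and consider algorithms that know the law of $K$ and make $1\le q<n$ single matrix-vector products with it. Put
$$a_q=n\Big(1-\prod_{j=1}^q\frac{n-j}{n+j}\Big)=\Theta(\min\{q^2,n\}).$$
Every such algorithm has information at most $a_q+(q+1)/2$ about $\log\theta$. The Lanczos process started at $y$ has information at least $a_q/2$.

See Appendix A.6 for the proof. For comparison, the components of $y$ along the top $q$ eigenvectors carry information $q/2$.

## 5. Conclusion

We characterised the information available to black-box iterative Gaussian processes by polynomial approximation with a low-rank correction. For kernel weights with $n_{\rm eff}\to\infty$, the characterisation is asymptotically exact and fixed probes are optimal.

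The results assume a correct model and exact arithmetic. They do not cover solvers that read matrix entries, such as alternating projections, or products at a continuum of length scales. For non-commuting matrices, $m$ can grow exponentially in $q$. This weakens Theorem 1(a) at finite $n$ and enlarges the batches needed for $\hat\theta$.

## Appendix A. Mathematical Derivations

Throughout, $x\sim\mathcal N(0,I)$, $\langle\cdot,\cdot\rangle$ is the Frobenius inner product, $|\cdot|$ is the Euclidean norm and $\|\cdot\|_2$ is the $L^2$ norm of a random variable. We write $X_B=x^{\mathsf T}Bx-\operatorname{tr}B$, so that $\mathbb E X_BX_S=2\langle B,S\rangle$ for symmetric $B,S$. Let $\mathcal A=H^{1/2}\mathcal P_qH^{1/2}$. Then $\mathcal I_{q,k}=J_k^2/2$, where
$$J_k=\sup\big\{\langle B,S\rangle/\|B\|_F:\ 0\neq B=A+E,\ A\in\mathcal A,\ E=E^{\mathsf T},\ \operatorname{rank}E\le k\big\}.$$

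### A.1. Reduction to Linear and Quadratic Forms

**Lemma 5.** The transcript of a $(q,r)$-algorithm can be realised, jointly with $y$, as a function of

- vectors $v_1,\dots,v_r$ and a random seed, all independent of $y$, and
- the numbers $y^{\mathsf T}Ay$ and $v_j^{\mathsf T}Ay$ for $A\in\mathcal W_q$.

**Proof.** We sample $O$ only as it is needed. At each stage, $O$ has been defined on a subspace $U$, where $OU$ is the span of the vectors submitted or received so far. Conditionally on the past, $O$ is uniform among the orthogonal extensions of this partial map. Two operations preserve this property.

To show the algorithm $Ow$, split $w$ along $U$ and $U^\perp$. The first part has a known image. The second is mapped to a vector of the same length in a uniformly random direction of $(OU)^\perp$, drawn from the seed.

To process a fresh vector, split it along $OU$ and $(OU)^\perp$. The preimage of the second part has a uniformly random direction in $U^\perp$. We realise this direction by projecting a new standard Gaussian vector onto $U^\perp$.

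Let the $v_j$ be the supplied probes and these Gaussian vectors. By induction, after $t$ passes $U$ is spanned by linear combinations of products of at most $t$ matrices applied to $y,v_1,\dots,v_r$. The coefficients, and everything shown to the algorithm, depend only on the seed and the inner products of such vectors. These inner products involve at most $2q$ matrices. ∎

### A.2. Information in Gaussian Quadratic Forms

In this section, $\mathcal A$ is any space of symmetric matrices of dimension at most $m$, and $L\subset\mathbb R^n$ is any subspace. We first reweight $\mathbb R^n$ so that no matrix in $\mathcal A$ concentrates on a few directions.

**Lemma 6.** For every $\tau>0$ there is a matrix $0\preceq W\preceq I$ such that $WL=\{0\}$, $\operatorname{rank}(I-W)\le\dim L+m/\tau$, and
$$\|W^{1/2}A\|_{\rm op}^2\le\tau\|W^{1/2}A\|_F^2\qquad\text{for all }A\in\mathcal A .$$

**Proof.** Treat $W$ as an operator on $L^\perp$, extended by zero. For a basis $(A_i)$ of $\mathcal A$, let $G_{ij}=\operatorname{tr}(A_iWA_j)$. For $\eta>0$, the function
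$$\tau\log\det W-\log\det(G+\eta I)$$
tends to $-\infty$ as $W$ becomes singular, so it has a maximiser on $0\prec W\preceq I$. Its gradient there is $Y=\tau W^{-1}-\Lambda$, where $\Lambda\succeq0$ is the compression to $L^\perp$ of $\sum_{ij}[(G+\eta I)^{-1}]_{ij}A_iA_j$.

Varying $W$ in the directions $-vv^{\mathsf T}$ and $I-W$ gives $Y\succeq0$ and $Y(I-W)=0$. Hence $W^{1/2}\Lambda W^{1/2}\preceq\tau I$, with equality on the range of $I-W$ in $L^\perp$. The trace of this matrix is $\operatorname{tr}((G+\eta I)^{-1}G)\le m$, so that range has dimension at most $m/\tau$.

For $A=\sum_i\alpha_iA_i$ and $v\in L^\perp$, Cauchy–Schwarz gives $|Av|^2\le\alpha^{\mathsf T}(G+\eta I)\alpha\cdot v^{\mathsf T}\Lambda v$. Therefore
$$\|W^{1/2}A\|_{\rm op}^2\le\tau\big(\|W^{1/2}A\|_F^2+\eta|\alpha|^2\big).$$
Take a limit point of $W$ as $\eta\to0$. The rank bound survives by lower semicontinuity. ∎

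**Lemma 7.** Let $B_1,\dots,B_{m'}$ be Frobenius-orthonormal, with $1\le m'\le m$. Suppose $\|B\|_{\rm op}^2\le\tau\|B\|_F^2$ on their span, where $\tau\le1/(100m)$. Then the smallest singular value $\sigma$ of $N=[B_1x,\dots,B_{m'}x]$ satisfies $\mathbb E\sigma^{-18}\le C$.

**Proof.** Fix $B$ in the span with $\|B\|_F=1$. By concavity of the logarithm, $\mathbb Ee^{-u|Bx|^2}\le(1+2u\tau)^{-1/(2\tau)}$ for $u>0$. Markov's inequality with $u=1/(2\tau t^2)$ gives $\mathbb P(|Bx|\le t)\le(2t)^{1/\tau}$.

Next, $|Bx|$ is $\sqrt\tau$-Lipschitz in $x$ and has mean at most one. Gaussian concentration and a $\frac12$-net of the unit sphere in $\mathbb R^{m'}$ give, for $t\le1/4$,
$$\mathbb P(\|N\|_{\rm op}>1/t)\le5^me^{-1/(32\tau t^2)}.$$
If $\sigma\le t$ and $\|N\|_{\rm op}\le1/t$, some point $\alpha$ of a $t^2$-net has $|N\alpha|\le2t$. The net has at most $(3/t^2)^m$ points, so
$$\mathbb P(\sigma\le t)\le\big(3t^{-2}(4t)^{100}\big)^m+\big(5e^{-3/t^2}\big)^m .$$
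This is at most $2t^{20}$ for $t$ below an absolute constant. ∎

**Lemma 8.** Let $T(x)$ consist of the projection of $x$ onto $L$ and the values $x^{\mathsf T}Ax$ for a basis of $\mathcal A$. Let $1/\tau\ge100m$ be an integer and $k\ge2\dim L+2m/\tau$. Then, for every symmetric $S$,
$$\big\|\mathbb E[X_S\mid T]\big\|_2\le\sqrt2\,\big(1+C\sqrt{m\tau}\big)J_k .$$

**Proof.** For a smooth vector field $u$ with polynomially bounded derivatives, write $\delta(u)=x\cdot u-\operatorname{div}u$. Gaussian integration by parts gives
$$\mathbb E[f\,\delta(u)]=\mathbb E[\nabla f\cdot u],\qquad \mathbb E\,\delta(u)^2\le\mathbb E|u|^2+\mathbb E\|\nabla u\|_F^2 .\tag{1}$$
Note that $\delta(Bx)=X_B$. We will subtract from $Sx$ a field that is asymptotically tangent to the level sets of $T$, and bound what remains.

*Step 1: the main term.* Take $W$ from Lemma 6 and an orthonormal basis $(B_i)$ of $W^{1/2}\mathcal A$. Put $F=W^{1/2}S$. Let $B_*=W^{1/2}A_*$, with $A_*\in\mathcal A$, be the orthogonal projection of $F$ onto $W^{1/2}\mathcal A$. Define
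$$F_0=F-B_*,\qquad R=S-W^{1/2}F_0=(I-W)S+WA_* .$$
Let $\beta^2=\operatorname{tr}(S(I-W)S)+\|B_*\|_F^2$. Then $\langle R,S\rangle=\beta^2$. In an eigenbasis of $W$, each row of $R$ is a convex combination of the corresponding rows of $S$ and $A_*$. Hence $\|R\|_F^2\le\beta^2$.

The symmetric part of $R$ differs from $A_*$ by a matrix of rank at most $2\operatorname{rank}(I-W)\le k$. It follows that $\beta^2\le J_k\beta$, and so
$$\|X_R\|_2\le\sqrt2J_k,\qquad\|B_*\|_F\le J_k .\tag{2}$$
If $W^{1/2}\mathcal A=\{0\}$, the sums in Steps 2 and 4 are empty.

*Step 2: a small parameter.* The best rank-$k$ approximation of $S$ is admissible in $J_k$. Hence the $k$ largest squared singular values of $S$, and of $F$, sum to at most $J_k^2$. The matrix $\sum_iB_iB_i^{\mathsf T}$ has norm at most $m\tau$ and trace at most $m$. Since $1/\tau\le k$, von Neumann's trace inequality gives $\sum_i\|B_i^{\mathsf T}F\|_F^2\le m\tau J_k^2$. By (2), the same bound holds with $B_*$ in place of $F$. Therefore
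$$\gamma^2:=\sum_i\|B_i^{\mathsf T}F_0\|_F^2\le4m\tau J_k^2 .$$
Define $N=[B_1x,B_2x,\dots]$ and $z=N^{\mathsf T}F_0x$. Each $z_i$ has mean $\langle B_i,F_0\rangle=0$. Thus $\mathbb E|z|^2\le2\gamma^2$ and $\mathbb E\|\nabla z\|_F^2\le4\gamma^2$.

*Step 3: the tangent field.* For $\eta>0$, let
$$h=(N^{\mathsf T}N+\eta I)^{-1}z,\qquad u=W^{1/2}(F_0x-Nh).$$
Then $Sx=u+Rx+W^{1/2}Nh$, so
$$X_S=\delta(u)+X_R+\delta(W^{1/2}Nh).\tag{3}$$
The field $u$ is orthogonal to $L$. If $A\in\mathcal A$ and $W^{1/2}A=\sum_i\alpha_iB_i$, then
$$Ax\cdot u=\alpha^{\mathsf T}N^{\mathsf T}(F_0x-Nh)=\eta\,\alpha^{\mathsf T}h .$$
We have $|h|\le|z|/\sigma^2$, which is integrable by Lemma 7. Hence (1) gives $\mathbb E[\varphi(T)\delta(u)]\to0$ as $\eta\to0$, for every smooth $\varphi$ with compact support.

*Step 4: the remainder.* Put $B_h=\sum_ih_iB_i$, so that $\|B_h\|_F=|h|$ and $B_hx=Nh$. Differentiating the equation that defines $h$ gives
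$$\nabla(Nh)=B_h+N(N^{\mathsf T}N+\eta I)^{-1}(\nabla z-\Xi),$$
where row $i$ of $\Xi$ is $(B_i^{\mathsf T}Nh+B_h^{\mathsf T}B_ix)^{\mathsf T}$. We have
$$\|N(N^{\mathsf T}N+\eta I)^{-1}\|_{\rm op}\le\frac1\sigma,\qquad|Nh|\le\frac{|z|}\sigma,\qquad\|\Xi\|_F\le|Nh|+\sqrt\tau\,\|N\|_F\,|h| ,$$
where the last bound uses $m\tau\le1$. Consequently,
$$|Nh|+\|\nabla(Nh)\|_F\le\frac{|z|+\|\nabla z\|_F}{\sigma}+\frac{2|z|}{\sigma^2}+\frac{\sqrt\tau\,\|N\|_F\,|z|}{\sigma^3}.$$
The quantities $z$, $\nabla z$ and $N$ are polynomials of degree at most two in $x$. By hypercontractivity, their $L^6$ norms are at most a constant times their $L^2$ norms. Also $\tau\,\mathbb E\|N\|_F^2\le1$. Hölder's inequality, Lemma 7 and (1) now give $\|\delta(W^{1/2}Nh)\|_2\le C\gamma$, uniformly in $\eta$.

Multiply (3) by $\varphi(T)$, take expectations and let $\eta\to0$. This gives
$$|\mathbb E[\varphi(T)X_S]|\le(\sqrt2J_k+C\gamma)\,\|\varphi(T)\|_2 .$$
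Such functions $\varphi$ are dense in $L^2$ of the law of $T$, which proves the lemma. ∎

### A.3. Proof of Theorem 1

(a) Condition on the seed and the vectors $v_j$ of Lemma 5. The transcript is then a function of $T(x)$, with
$$L=\operatorname{span}\{H^{1/2}Av_j:A\in\mathcal W_q,\ j\le r\},\qquad\dim L\le mr .$$
Apply Lemma 8 with $1/\tau=\lceil C_0m/\varepsilon^2\rceil$ for a large absolute constant $C_0$. Since $\dot{\mathcal L}=X_S/2$, Jensen's inequality gives $\mathcal I_{\rm alg}\le(1+\varepsilon)J_k^2/2$.

(b) If $n\le2k$, the right-hand side is not positive, so assume $n>2k$. The algorithm applies all products of at most $3q+1$ matrices to $y$ and to probes $\xi_j=H^{1/2}\zeta_j$, $j\le2k+1$, where the $\zeta_j$ are standard Gaussian.

Take any $B=\bar A+E$ admissible in $J_k$, with $\|B\|_F=1$ and $\bar A=H^{1/2}AH^{1/2}$. Let $P$ project onto the span of the $\bar A\zeta_j$, and put $B'=(I-P)\bar A(I-P)$. By Halko et al. (2011, Theorem 10.5 and its proof), $\mathbb E\|(I-P)\bar A\|_F^2$ is at most twice the squared error of the best rank-$k$ approximation of $\bar A$. That error is at most $\|B\|_F=1$, so $\mathbb E\|B'\|_F^2\le2$.

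Up to the constant $\operatorname{tr}\bar A$, the statistic $X_{B'}$ is determined by
$$y^{\mathsf T}Ay,\quad y^{\mathsf T}A\xi_j,\quad y^{\mathsf T}AHA\xi_j,\quad\xi_i^{\mathsf T}AHA\xi_j,\quad\xi_i^{\mathsf T}AHAHA\xi_j .$$
These involve at most $6q+2$ matrices, so $X_{B'}$ is a function of the transcript. It has mean zero and variance at most $4$. Since $B-B'$ has rank at most $5k+2\le6k$,
$$\mathbb E[X_{B'}\dot{\mathcal L}]=\mathbb E\langle B',S\rangle\ge\langle B,S\rangle-(1+\sqrt2)\sqrt{6k}\,\|S\|_{\rm op}.$$
By Cauchy–Schwarz, $2\sqrt{\mathcal I_{\rm alg}}\ge\langle B,S\rangle-6\sqrt k\,\|S\|_{\rm op}$. Take the supremum over $B$. ∎

### A.4. Proof of Theorem 2

(a) Let $k\le\rho/2$, and let $B=A+E$ be admissible in $J_k$ with $\|B\|_F=1$. Let $P$ project onto the range of $E$. Then $(I-P)A=(I-P)B$ and $\|PA\|_F^2\le(k/\rho)\|A\|_F^2$. Hence $\|A\|_F\le(1-k/\rho)^{-1/2}$ and $\|E\|_F=\|P(B-A)\|_F\le2$. It follows that
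$$J_k\le(1-k/\rho)^{-1/2}J_0+2\sqrt k\,\|S\|_{\rm op}.$$
For a unit direction $e$, we have $\|S\|_{\rm op}\le1/\min_i\theta_i$ and $J_0^2\ge2n_{\rm eff}$. As $m$ is bounded, we can let $\varepsilon\to0$ in Theorem 1(a) so slowly that $k=o(n_{\rm eff})$. Then $J_k=(1+o(1))J_0$, uniformly in $e$.

(b) For large $s$, a basis of $\mathcal P_q$ can be read off from the simulated targets almost surely, because independent quadratic forms remain independent at generic points. The estimator does not depend on the basis. For the analysis, choose it so that $t(y)$ has identity covariance. Then
$$t(y)=X\theta+\zeta,\qquad X_{ai}=\operatorname{tr}(A_aK_i),\qquad\mathcal I_q=X^{\mathsf T}X .$$
Write $X=U\mathcal I_q^{1/2}$ with $U^{\mathsf T}U=I$. Every unit linear combination of the entries of $\zeta$ is a standardised Gaussian quadratic form of stable rank at least $\rho$. By Lyapunov's central limit theorem, $U^{\mathsf T}\zeta$ converges to $\mathcal N(0,I)$.

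Since $\theta_iK_i\preceq H$, column $i$ of $\hat X-X$ has mean zero and covariance at most $I/(s\theta_i^2)$. Therefore
$$\hat X=(U+o_P(1))\,\mathcal I_q^{1/2},\qquad t(y)=\hat X\theta+\zeta+o_P(1).$$
For the same reason, each centred variable $\xi_{ij}^{\mathsf T}A_a\xi_{i'j}-\mathbb E[\xi_{ij}^{\mathsf T}A_a\xi_{i'j}]$ has bounded variance, and so a bounded fourth moment. The sample covariances of these variables are thus consistent. The matrix $\hat\Sigma_\vartheta$ is a polynomial in $\sqrt\vartheta$ with these covariances as coefficients. Hence $\hat\Sigma_\vartheta-\operatorname{Cov}_\vartheta t(y)\to0$ in probability, uniformly on compact sets.

If $aH\preceq H_\vartheta\preceq bH$, then $a^2I\preceq\operatorname{Cov}_\vartheta t(y)\preceq b^2I$. At $\vartheta=(1,\dots,1)$, this gives $\mathcal I_q^{1/2}(g(\vartheta)-\theta)=O_P(1)$, so the first estimate is consistent. In particular, it is positive with probability tending to one. The second weight matrix is then $I+o_P(1)$, and
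$$\mathcal I_q^{1/2}(\hat\theta-\theta)=U^{\mathsf T}\zeta+o_P(1).\qquad∎$$

### A.5. Proof of Theorem 3

Scale the spectrum of $H$ into $[1,\kappa]$. With $T_j$ the Chebyshev polynomials, let
$$R_j(\lambda)=T_j\Big(\frac{\kappa+1-2\lambda}{\kappa-1}\Big)\Big/\cosh(j\omega).$$
Then $R_j(0)=1$ and $|R_j|\le1/\cosh(j\omega)$ on $[1,\kappa]$.

*Upper bounds.* Let $f(\lambda,\mu)=\lambda\mu\sum_{ij}\alpha_{ij}\lambda^i\mu^j$ be symmetric, of total degree at most $2q+1$. Then $A=\sum_{ij}\alpha_{ij}H^i\dot HH^j$ lies in $\mathcal P_q$. In an eigenbasis of $H$, the matrix $H^{1/2}AH^{1/2}$ has entries $f(\lambda_a,\lambda_b)S_{ab}$.

First take $f=(1-R_q(\lambda))(1-R_q(\mu))$. Its values lie between $f_\pm=(1\pm1/\cosh q\omega)^2$. Kantorovich's inequality, with weights $S_{ab}^2$, gives
$$\frac{\mathcal I}{\mathcal I_q}\le\frac{(f_++f_-)^2}{4f_+f_-}=\Big(1+\frac2{\sinh^2q\omega}\Big)^2\le\Big(1+\frac\kappa{2q^2}\Big)^2 .$$

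Next use the sparse-grid combination formula
$$1-f=\sum_{\substack{i+j=2q\\ i,j\ge0}}R_i(\lambda)R_j(\mu)-\sum_{\substack{i+j=2q+1\\ i,j\ge1}}R_i(\lambda)R_j(\mu).$$
The right-hand side equals one when $\lambda=0$ or $\mu=0$, so $\lambda\mu$ divides $f$. On $[1,\kappa]^2$ we have $|1-f|\le4(4q+1)e^{-2q\omega}$. Since $1-\mathcal I_q/\mathcal I$ is the squared relative distance from $S$ to $\mathcal A$,
$$1-\mathcal I_q/\mathcal I\le16(4q+1)^2e^{-4q\omega}.\tag{4}$$

*Lower bounds.* Take $H=K+I$ and $\dot H=I$. Then
$$1-\frac{\mathcal I_q}{\mathcal I}=\min_{\deg\pi\le2q}\int(1-\lambda^2\pi(\lambda))^2\,dw(\lambda),$$
where the probability measure $w$ weights each eigenvalue $\lambda$ of $H$ in proportion to $\lambda^{-2}$. By the minimax theorem, the maximum of this expression over probability measures on $[1,\kappa]$ is $D^2$, where
$$D=\min_{\deg\pi\le2q}\ \max_{\lambda\in[1,\kappa]}|1-\lambda^2\pi(\lambda)| .$$
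By Carathéodory's theorem, some maximiser has finite support. This support has more than one point, because $D>0$. Give its atoms $\lambda_j$ multiplicities asymptotically proportional to $w_j\lambda_j^2$. Then $n_{\rm eff}$ is of order $n$, and $\mathcal I/\mathcal I_q\to1/(1-D^2)$.

Let $d=2q+2$, and let $R=1-\lambda^2\pi$ attain $D$. We use the following extremal property (Rivlin, 1990). If a polynomial of degree at most $d$ is bounded by one on $[-1,1]$, then its $j$-th derivative at any $u\ge1$ is bounded in absolute value by $T_d^{(j)}(u)$.

With $j=0$, this gives $D\ge1/\cosh(d\omega)$, so $V-1\ge1/\sinh^2(d\omega)$. Together with (4), this proves the stated limit.

For $j=2$, note that $T_d''$ is a non-negative combination of $T_0,\dots,T_{d-2}$ and that $T_d''(1)\le d^4/3$. Since $R(0)=1$, $R'(0)=0$ and $D\le1$,
$$1-D\le|R(1)-1|\le\tfrac12\max_{[0,1]}|R''|\le\frac{2d^4\cosh(d\omega)}{3(\kappa-1)^2}.$$
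If $q\le\sqrt\kappa$, then $d\omega\le C$, and hence $V\ge1/(2(1-D))\ge c\kappa^2/q^4$. For larger $q$, use $V\ge1$. ∎

### A.6. Proof of Theorem 4

Condition on the algorithm's randomness, and assume without loss of generality that its queries are orthonormal. The joint density of $(K,y)$ is proportional to
$$(\det K)^{-(n+1)}\exp\big(-\tfrac12\operatorname{tr}(K^{-1}(I+yy^{\mathsf T}/\theta))\big).$$
After $t$ queries, collected in $Q$, complete $Q$ to an orthogonal matrix $[Q,Q_\perp]$ and partition $K$ accordingly. The blocks $K_{11}$ and $K_{21}$ are known. Put
$$K'=K_{22}-K_{21}K_{11}^{-1}K_{12},\qquad Z=Q_\perp^{\mathsf T}-K_{21}K_{11}^{-1}Q^{\mathsf T},\qquad b=Zy/\sqrt\theta .$$
Then $K^{-1}=QK_{11}^{-1}Q^{\mathsf T}+Z^{\mathsf T}K'^{-1}Z$ and $\det K=\det K_{11}\det K'$.

Each query reveals one row in orthogonal coordinates determined by the past. So the conditional density of $K'$ is the joint density with the revealed entries held fixed. It shows that $K'^{-1}$ is Wishart of dimension $n-t$, with $\nu=n+t+1$ degrees of freedom and scale $\Psi^{-1}$, where $\Psi=ZZ^{\mathsf T}+bb^{\mathsf T}$. By standard Wishart identities (Muirhead, 1982, Section 3.2), conditionally on the transcript,
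$$b^{\mathsf T}K'^{-1}b\sim\phi\,\chi^2_\nu,\qquad\frac{w^{\mathsf T}\Psi w}{w^{\mathsf T}K'w}\sim\chi^2_{2t+2}\quad(w\ne0),$$
where $\phi=b^{\mathsf T}\Psi^{-1}b\in[0,1]$.

Let $Y_t=y^{\mathsf T}QK_{11}^{-1}Q^{\mathsf T}y/\theta$. The variable $y^{\mathsf T}K^{-1}y/\theta=Y_t+b^{\mathsf T}K'^{-1}b$ has law $\chi^2_n$. Taking expectations gives
$$n=\mathbb EY_t+\nu\,\mathbb E\phi .\tag{5}$$
The score for $\log\theta$ is $(y^{\mathsf T}K^{-1}y/\theta-n)/2$. By the law of total variance and (5),
$$\mathcal I_{\rm alg}=\frac n2-\frac\nu2\,\mathbb E\phi^2=\frac12\mathbb EY_t+\frac\nu2\,\mathbb E[\phi(1-\phi)].$$
Using $0\le\phi(1-\phi)\le1-\phi$ and (5) again,
$$\tfrac12\mathbb EY_t\le\mathcal I_{\rm alg}\le\mathbb EY_t+\tfrac12(t+1).\tag{6}$$

The next query $Q_\perp w$ increases $Y_t$ by $(w^{\mathsf T}b)^2/(w^{\mathsf T}K'w)$. The conditional mean of this increment is
$$(2t+2)\,\frac{(w^{\mathsf T}b)^2}{w^{\mathsf T}\Psi w}\le(2t+2)\,\phi ,$$
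with equality when $w$ is proportional to $(ZZ^{\mathsf T})^{-1}Zy$. For this choice, $Z^{\mathsf T}w$ is proportional to the residual of $y$ after projection onto the range of $KQ$. The query is that residual orthogonalised against $Q$, which generates the Lanczos basis. By (5),
$$n-\mathbb EY_{t+1}\ge(n-\mathbb EY_t)\,\frac{n-t-1}{n+t+1},$$
with equality for the Lanczos process. Hence $\mathbb EY_q\le a_q$, again with equality for Lanczos, and (6) gives both information bounds. Finally,
$$n\big(1-e^{-q(q+1)/(2n)}\big)\le a_q\le\min\{q(q+1),n\},$$
which gives the stated order of $a_q$. ∎
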